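\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\de}{\mathrm{d}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Bivariate innovations without mixing: variance bounds and normal limits for point process cross-validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bivariate innovation is the error made in predicting a thinning of a point process from the remaining points. Cronie, Moradi and Biscio expressed its first two moments through Papangelou conditional intensities. For independent thinning, we prove a variance identity which holds for every point process and for innovations of every order. It bounds the variance by the mean of an explicit, model-free statistic. For bounded local test functions the variance is therefore at most of the order of the window volume, however strong the long-range dependence. We also obtain a sub-Gaussian tail bound, and show that the constants in both bounds are optimal. We then prove asymptotic normality without mixing assumptions. This holds for all retention probabilities for determinantal processes and for tail-trivial attractive Gibbs processes. It holds jointly over the cross-validation folds for finite-range Gibbs processes at any activity, provided the retention probability is below an explicit threshold. For hard-core models the threshold does not depend on the activity.

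\medskip\noindent\textit{Keywords:} Association, Bivariate innovation, Central limit theorem, Cross-validation, Disagreement percolation, Gibbs process, Thinning
\end{abstract}

\section{Introduction}

Cross-validation assesses a model through its prediction errors. To interpret such an error, one has to know how large it is when the model is right. For a point pattern this is a delicate question, since there is usually a single realisation and its points may be dependent over long distances.

Cronie et al.\ (2021) developed cross-validation for a point process $X$ by splitting it into a validation set $Z$, which is a thinning of $X$, and a training set $Y=X\setminus Z$. The prediction error in a region $A$ is measured by a \emph{bivariate innovation}. Their main result, Theorem 2, gives its mean and second moment and identifies the compensator which makes the mean vanish. It assumes that the marked process $(Y,Z)$ has a Papangelou conditional intensity, which for the last statement must be square integrable. The same setting is used in the published version (Cronie et al., 2024) and by Jansson and Cronie (2024), who point out that the compensator is intractable for the common Gibbs models. The second moment is given as a combination of integrals over $A\times A$, each typically of order $|A|^2$, so the formula does not reveal the size of the innovation. Large-sample properties of the method are considered in Cronie et al.\ (2024, Section S6) and Jansson (2024). To our knowledge, there has been no bound valid for all point processes, and no normal limit which covers phase transitions.

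For the classical innovations of Baddeley et al.\ (2005), normal limits without mixing are known for finite-range Gibbs processes (Jensen and K\"unsch, 1994; Coeurjolly et al., 2012). Those proofs use the locality of the compensator. That locality is lost here, because thinning does not preserve the Markov property (Baddeley et al., 1996). Limit theorems for general functionals, such as those of Poinas et al.\ (2019) and Hirsch et al.\ (2026), require $X$ itself to be weakly dependent.

We show that independent thinning can take the place of weak dependence. Theorem \ref{t:var} is an exact variance identity and Theorem \ref{t:tail} is a tail bound. Both hold for arbitrary point processes, subject only to integrability. Normality can fail in this generality, but Theorems \ref{t:assoc} and \ref{t:gibbs} establish it for determinantal, area-interaction, Strauss and hard-core models. These two theorems allow non-local test functions.

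Several of our tools are adapted from elsewhere. Bounding a posterior variance by the error of a simple estimator is a familiar device for Gaussian noise (El Alaoui and Montanari, 2022), and Guo et al.\ (2011) give sub-Gaussian bounds in that setting. For first-order innovations, our second moment computation is the Skorohod isometry for Bernoulli variables (Privault, 2008). The conditional law of $Z$ given $Y$ is studied by Rafler (2017) and, for determinantal processes, by Claeys and Glesner (2021). Theorem \ref{t:assoc} uses the blocking method of Newman (1980), whose summability hypothesis we deduce from Theorem \ref{t:var}. Theorem \ref{t:gibbs} uses the two-copy argument of van den Berg (1993).

Section 2 fixes notation. Section 3 contains the variance and tail bounds, and Section 4 the limit theorems. Section 5 treats specific models and Section 6 describes what remains open. All proofs are in the appendix.

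\section{Point process preliminaries}

\subsection{General notation}

Let $X$ be a simple point process on a complete separable metric space $S$, with finitely many points in bounded sets. All sets and functions are measurable. We write $X(B)=\#(X\cap B)$ and $X(f)=\sum_{x\in X}f(x)$, and $b(u,r)$ denotes a closed ball. The set of $n$-tuples of distinct points of $X$ is $X^n_{\neq}$. In set operations, a tuple is identified with the set of its entries. In $\R^d$, $|\cdot|$ is Lebesgue measure, $Q_j=j+[0,1)^d$ for $j\in\ZZ^d$, and $\pi_W$ is the law of the unit rate Poisson process on $W$.

A point process is \emph{positively associated} if any two bounded increasing functions of it have non-negative covariance. It is \emph{negatively associated} if this covariance is non-positive whenever the two functions depend on disjoint regions. Both properties extend to square integrable functions by truncation.

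\subsection{Thinning}

A thinning $Z$ of $X$ consists of the points which receive mark $1$ in some marking of $X$ by $\{0,1\}$, and $Y=X\setminus Z$. The thinning is \emph{independent} if, given $X$, each $x\in X$ belongs to $Z$ independently with probability $p(x)\in(0,1)$. It is a \emph{$p$-thinning} if moreover $p$ is constant. We put $q=1-p$ and, for a finite set $u$,
\[
p_u=\prod_{x\in u}p(x),\qquad w_u=\prod_{x\in u}\frac{p(x)}{q(x)}.
\]

\subsection{Gibbs processes}

Let $0\le\lambda(u;\x)\le\lambda^*<\infty$ be a translation invariant function of a point $u$ and a configuration $\x$ in $\R^d$, which depends on $\x$ only through $\x\cap b(u,R)$. For $\z=\{z_1,\ldots,z_l\}$, assume that
\[
\lambda(\z;\x)=\prod_{i=1}^l\lambda(z_i;\x\cup\{z_1,\ldots,z_{i-1}\})
\]
does not depend on the ordering. We call $X$ a \emph{Gibbs process of range $R$} if, for each bounded $W$, the law of $X\cap W$ given $X\setminus W$ has $\pi_W$-density proportional to $\lambda(\,\cdot\,;X\setminus W)$. This is equivalent (Nguyen and Zessin, 1979) to the Georgii--Nguyen--Zessin (GNZ) formula
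\[
\E\sum_{x\in X}g(x,X\setminus\{x\})=\E\int g(u,X)\lambda(u;X)\,\de u,\qquad g\geq0 .
\]
We do not assume that $\lambda$ determines the law of $X$.

Let $Z$ be a $p$-thinning of $X$. Given the marked points outside $W$, the pair $(Y\cap W,Z\cap W)$ has $\pi_W\otimes\pi_W$-density proportional to $q^{\#\y}p^{\#\z}\lambda(\y\cup\z;X\setminus W)$. Hence, given $Y$, the process $Z$ has the Gibbs property with conditional intensity
\begin{equation}\label{e:post}
\tilde\lambda(u;\z)=p\lambda(u;Y\cup\z).
\end{equation}

\section{Innovations}

\subsection{Bivariate innovations for arbitrary processes}

Fix $n\ge1$ and assume that $\E X(B)^n<\infty$ for bounded $B$. Let $h(u;\y)$, $u\in S^n$, be a real test function, let $A\subseteq S^n$ be bounded, and put
\[
F(A)=\sum_{u\in Z^n_{\neq}\cap A}h(u;Y).
\]
We always assume that the corresponding sum of $|h|$ has finite mean.

\begin{definition}
For a kernel $\nu(\de u;\y)$ with $\E\nu(B;Y)<\infty$ for bounded $B\subseteq S^n$, the bivariate innovation is
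\[
\I_\nu(A)=F(A)-\int_Ah(u;Y)\,\nu(\de u;Y).
\]
For the kernel $\mu(B;Y)=\E[\#(Z^n_{\neq}\cap B)\mid Y]$ we write $\I(A)=\I_\mu(A)$, so that
\begin{equation}\label{e:I}
\I(A)=F(A)-\E[F(A)\mid Y].
\end{equation}
\end{definition}

Cronie et al.\ (2021) consider $\nu(\de u;\y)=\xi(u;\y)\,\de u$. The following elementary lemma frees their unbiasedness criterion from its existence and square integrability assumptions.

\begin{lemma}\label{l:mean}
Let $Z$ be any thinning of $X$. Then $\E\I_\nu(A)=0$ for all bounded $A$ and all bounded $h$ if and only if $\nu(\cdot;Y)=\mu(\cdot;Y)$ a.s.
\end{lemma}

If the marked process has a Papangelou conditional intensity, then $\mu$ has as its density the function $\xi$ identified in their Theorem 2. Thus $\I(A)$ is their innovation under the true model. For a $p$-thinning of a Gibbs process and $n=1$, we have $\mu(\de u;Y)=p\,\E[\lambda(u;X)\mid Y]\,\de u$.

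\subsection{Properties of bivariate innovations}

From now on the thinning is independent. For tuples $u,v$, let $D_vh(u;\y)=h(u;\y\cup v)-h(u;\y)$ and
\[
\kappa(u,v;\y)=
\begin{cases}
D_vh(u;\y)\,D_uh(v;\y),&u\cap v=\emptyset,\\
h(u;\y)h(v;\y)+w_{u\cap v}\,h(u;\y\cup(v\setminus u))\,h(v;\y\cup(u\setminus v)),&u\cap v\ne\emptyset.
\end{cases}
\]
Define
\[
V(A)=\sum_{u,v\in Z^n_{\neq}\cap A}\kappa(u,v;Y),\qquad
J(A)=\sum_{u\in Y^n_{\neq}\cap A}w_uh(u;Y\setminus u)-\int_Ah(u;Y)\,\mu(\de u;Y).
\]
The statistic $V(A)$ is computed from the data, $h$ and $p$, and involves no model. For $n=1$ it is
\begin{equation}\label{e:V1}
V(A)=\sum_{x\in Z\cap A}\frac{h(x;Y)^2}{q(x)}
+\sum_{\substack{x,x'\in Z\cap A\\x\neq x'}}D_{x'}h(x;Y)\,D_xh(x';Y).
\end{equation}
When $Y$ has a Papangelou conditional intensity, $J(A)$ is the classical innovation of $Y$ with test function $w_uh(u;\y)$.

\begin{thm}\label{t:var}
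Let $Z$ be an independent thinning of an arbitrary point process $X$, and let $n\geq1$. If $\sum_{u\in Z^n_{\neq}\cap A}h(u;Y)^2$ and $V(A)$ are integrable, then $\I(A)$ and $J(A)$ have mean zero and
\[
\Var\I(A)+\Var J(A)=\E V(A).
\]
In particular, $\Var\I(A)\le\E V(A)$.
\end{thm}

Two disjoint tuples contribute to $V(A)$ only if they interact through the test function. Long-range dependence in $X$ therefore plays no part. To make this precise, say that $h$ has \emph{range $r$} if $h(u;\y)$ depends on $\y$ only through $\y\cap b(u_1,r)$, and vanishes when the diameter of $u=(u_1,\ldots,u_n)$ exceeds $r$.

\begin{cor}\label{c:order}
(a) If $n=1$ and $h(u;\y)=h(u)$, then
\[
\Var\I(A)\le\E\sum_{x\in X\cap A}\frac{p(x)}{q(x)}h(x)^2 .
\]
(b) Let $X$ be stationary in $\R^d$, with intensity $\rho$ and $\E X(Q_0)^{2n}<\infty$. Let $p$ be constant and let $h$ be bounded with range $r$. Then there is a constant $C$ such that $\Var\I(W^n)\le C|W|$ for all bounded $W$. For $n=1$ one may take
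\[
C=\|h\|_\infty^2\big(p\rho/q+4p^2\rho^2\mathcal K(r)\big),
\]
where $\mathcal K$ is Ripley's $K$-function of $X$.
\end{cor}

For the tails, note that $T=\I(A)-J(A)$ does not involve $\mu$. Suppose that moving a single point $x\in X$ between $Y$ and $Z$ changes $T$ by at most $c_x$, whatever the marks of the other points. Let $\Gamma$ be an integrable function of $X$ with $\sum_{x\in X}c_x^2\le\Gamma$. For $n=1$ and constant $p$, we may take $c_x=\1_A(x)|h(x)|/q$ if $h$ does not depend on $\y$, and $c_x=2\|h\|_\infty X(A\cap b(x,r))/q$ if $h$ has range $r$.

\begin{thm}\label{t:tail}
For any point process $X$, any $n\geq1$ and any $s\in\R$,
\[
\E\exp\Big\{s\,\I(A)-\frac{s^2}{4}\big(\Gamma+\E[\Gamma\mid Y]\big)\Big\}\le1 .
\]
Consequently, for $t,v>0$,
\[
\PP\big(|\I(A)|\ge t,\ \Gamma+\E[\Gamma\mid Y]\le2v\big)\le2e^{-t^2/(2v)}.
\]
\end{thm}

The next lemma shows that neither constant can be improved. It also shows that a normal limit needs further assumptions.

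\begin{lemma}\label{l:sharp}
Let $S=A=[0,1]$, $n=1$, $h=1$, and let $p$ be constant. Given a bounded random variable $\Theta$, let $X$ consist of $N+\lfloor\sqrt N\Theta\rfloor$ independent uniform points. As $N\to\infty$,
\[
N^{-1/2}\I(A)\xrightarrow{d}\Theta-\E[\Theta\mid\Theta+G],
\]
where $G\sim\mathcal N(0,p/q)$ is independent of $\Theta$. This limit is not normal unless $\Theta$ is constant. For each $p$, the supremum of $\Var\I(A)/\E V(A)$ over these processes is $1$. For $p=1/2$, there are no constants $C<\infty$ and $c>1/2$ such that $\PP(|\I(A)|\geq t)\le Ce^{-ct^2/v}$ for all $t>0$ whenever $\Gamma\le v$.
\end{lemma}

For Gibbs processes there is a lower bound of the same order as in Corollary \ref{c:order}, at every activity.

\begin{lemma}\label{l:lower}
Let $Z$ be a $p$-thinning of a Gibbs process of range $R$, let $n=1$ and let $h$ be bounded. Then
\[
\Var\I(A)\ge\frac{p}{1+p\lambda^*|b(0,R)|}\int_A\E[h(u;Y)^2\lambda(u;X)]\,\de u .
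\]
\end{lemma}

\begin{remark}
In the second moment formula of Cronie et al.\ (2021, Theorem 2), the arguments $Y\cup\{u\}$ should read $Y$. For a Poisson process with $n=1$, $p=1/2$, $h(u;\y)=\#(\y\cap A)$ and $\E Z(A)=m$, the printed formula gives $m^2(1-m)$, whereas $\Var\I(A)=m^2(1+m)$. We do not use that formula.
\end{remark}

\section{Cross-validation and normal limits}\label{s:clt}

In this section $X$ is stationary and ergodic in $\R^d$, with intensity $\rho$ and $\E X(Q_0)^2<\infty$. We take $n=1$ and a constant $p$. The test function is bounded and translation invariant, that is, $h(u+a;\y+a)=h(u;\y)$. It need not have finite range. The windows $A_m$ are bounded, have positive volume and satisfy
\[
|\{u:\operatorname{dist}(u,\partial A_m)\le t\}|=o(|A_m|)\quad\text{for every }t>0 .
\]
Growing cubes or balls are examples.

\subsection{Conditionally associated processes}

\begin{definition}
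We call $X$ \emph{conditionally associated} if the law of $Z\cap W$ given $Y\cap W$ is a.s.\ positively associated for every cube $W$, or is a.s.\ negatively associated for every cube $W$.
\end{definition}

This is a condition on signs only. It says nothing about the rate of decay of correlations.

\begin{thm}\label{t:assoc}
If $X$ is conditionally associated, then $\sigma^2=\lim_m\Var\I(A_m)/|A_m|$ exists in $[0,\infty)$, and for every $s\in\R$,
\[
\E\big[\exp\{is|A_m|^{-1/2}\I(A_m)\}\mid Y\big]\to e^{-s^2\sigma^2/2}\quad\text{in }L^1 .
\]
In particular, $|A_m|^{-1/2}\I(A_m)\xrightarrow{d}\mathcal N(0,\sigma^2)$.
\end{thm}

\subsection{Gibbs processes and several folds}

Consider $k$ splits $(Y_i,Z_i)$ of $X$. In \emph{Monte-Carlo cross-validation} the $Z_i$ are conditionally independent $p$-thinnings. In \emph{multinomial cross-validation} each point is assigned independently to one of $Z_1,\ldots,Z_k$, and $p=1/k$. Let $F_i$ and $\I_i$ refer to the $i$th split. We also consider the border-conditioned innovation
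\[
\I_i^\partial(A)=F_i(A)-\E[F_i(A)\mid Y_i,Z_i\setminus A].
\]
By \eqref{e:post}, its compensator is an expectation under a finite Gibbs process on $A$. That process is specified by $\lambda$ and the data within distance $R$ of $A$.

\begin{thm}\label{t:gibbs}
Let $X$ be a stationary ergodic Gibbs process of range $R$, split by Monte-Carlo or multinomial cross-validation. Assume one of the following.
\begin{itemize}
\item[(a)] $2p\lambda^*|b(0,R)|<1$.
\item[(b)] For some $r_0>0$, we have $\lambda(u;\x)=0$ whenever $\x$ meets $b(u,r_0)$, and
\[
p<\big(4\cdot9^d\lceil\sqrt d\,R/r_0\rceil^d\big)^{-1}.
\]
\end{itemize}
Then the covariance matrix of $|A_m|^{-1/2}(\I_1(A_m),\ldots,\I_k(A_m))$ converges to a matrix $\Sigma$, and this vector converges in distribution to $\mathcal N_k(0,\Sigma)$. The same holds, with the same $\Sigma$, for the $\I_i^\partial(A_m)$. Moreover,
\[
\Sigma_{ii}\ge\frac{p\,\E[h(0;Y_i)^2\lambda(0;X)]}{1+p\lambda^*|b(0,R)|}.
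\]
\end{thm}

\section{Applications}

\subsection{Attractive and determinantal processes}

\begin{lemma}\label{l:examples}
The following processes satisfy the assumptions of Theorem \ref{t:assoc} for every $p\in(0,1)$.
\begin{itemize}
\item[(a)] Stationary Gibbs processes of finite range with trivial tail $\sigma$-algebra, for which $\lambda(u;\x)$ is positive and increasing in $\x$.
\item[(b)] Determinantal processes with a continuous kernel $C(u-v)$ whose Fourier transform $\widehat C$ is integrable and takes values in $[0,1]$.
\end{itemize}
\end{lemma}

Case (a) includes the stationary extremal states of the attractive area-interaction model at all parameter values, critical ones included. By Lemma \ref{l:lower}, the limit is then non-degenerate unless $h(0;Y)=0$ a.s. Case (b) includes projection kernels such as the sine kernel. There we do not claim that $\sigma^2>0$.

\subsection{Strauss and hard-core processes}

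For a Strauss or hard-core process with activity $\beta$ and interaction radius $R$, we have $\lambda^*=\beta$. Theorem \ref{t:gibbs}(a) thus covers every stationary ergodic state under multinomial cross-validation with $k>2\beta|b(0,R)|$ folds. For the planar parameters $\beta=100$ and $R=0.05$ used by Cronie et al.\ (2021), the condition is $p<2/\pi$, which allows every $k\geq2$. By Theorem \ref{t:gibbs}(b), $p<1/1296$ suffices for the planar hard-core process at all activities.

In these cases the continuous mapping theorem gives the limit laws, under the true model and after scaling, of the three losses proposed in that paper:
\[
\frac1k\sum_i|\I_i(A_m)|,\qquad\frac1k\sum_i\I_i(A_m)^2,\qquad\Big(\frac1k\sum_i\I_i(A_m)\Big)^2 .
\]

\section{Discussion}

The training set shares the large-scale fluctuations of $X$, and the compensator removes them from the prediction error. Theorems \ref{t:var} and \ref{t:tail} quantify this effect without any assumption on the dependence in $X$. They do rely on the independence of the thinning.

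The limit theorems are less general, as Lemma \ref{l:sharp} suggests they must be. They concern first-order innovations, and Theorem \ref{t:assoc} concerns a single split. The thresholds in Theorem \ref{t:gibbs} have not been optimised, and we do not know whether Strauss and hard-core processes need a threshold at all. Our results describe prediction errors under the true model. A limit theory for minimisers of the losses would also need identifiability and smoothness in the parameter, which we have not studied.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Baddeley, A., Turner, R., M\o ller, J. and Hazelton, M. (2005). Residual analysis for spatial point processes. \emph{J. R. Stat. Soc. B} 67, 617--666.

Baddeley, A., van Lieshout, M. N. M. and M\o ller, J. (1996). Markov properties of cluster processes. \emph{Adv. Appl. Probab.} 28, 346--355.

Bulinski, A. and Shabanovich, E. (1998). Asymptotical behaviour for some functionals of positively and negatively dependent random fields. \emph{Fundam. Prikl. Mat.} 4, 479--492.

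Claeys, T. and Glesner, G. (2021). Determinantal point processes conditioned on randomly incomplete configurations. arXiv:2112.10642.

Coeurjolly, J.-F., Dereudre, D., Drouilhet, R. and Lavancier, F. (2012). Takacs--Fiksel method for stationary marked Gibbs point processes. \emph{Scand. J. Stat.} 39, 416--443.

Cronie, O., Moradi, M. and Biscio, C. A. N. (2021). Statistical learning and cross-validation for point processes. arXiv:2103.01356.

Cronie, O., Moradi, M. and Biscio, C. A. N. (2024). A cross-validation-based statistical theory for point processes. \emph{Biometrika} 111, 625--641, with supplementary material.

El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inf. Theory} 68, 7423--7426.

Georgii, H.-O. and K\"uneth, T. (1997). Stochastic comparison of point random fields. \emph{J. Appl. Probab.} 34, 868--881.

Guo, D., Wu, Y., Shamai, S. and Verd\'u, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inf. Theory} 57, 2371--2385.

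Hirsch, C., Otto, M. and Svane, A. M. (2026). Normal and Poisson approximation for Gibbs point processes with pair potentials. arXiv:2601.18695.

Jansson, J. (2024). \emph{Statistical Properties of Point Process Learning for Gibbs Processes}. Licentiate thesis, Chalmers University of Technology and University of Gothenburg.

Jansson, J. and Cronie, O. (2024). Comparison of Point Process Learning and its special case Takacs--Fiksel estimation. arXiv:2405.19523. See also \emph{Spatial Statistics} 74 (2026), 100991.

Jensen, J. L. and K\"unsch, H. R. (1994). On asymptotic normality of pseudo likelihood estimates for pairwise interaction processes. \emph{Ann. Inst. Statist. Math.} 46, 475--486.

Lyons, R. (2014). Determinantal probability: basic properties and conjectures. \emph{Proc. ICM Seoul}, Vol.\ IV, 137--161.

Macchi, O. (1975). The coincidence approach to stochastic point processes. \emph{Adv. Appl. Probab.} 7, 83--122.

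McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.

Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} 74, 119--128.

Nguyen, X. X. and Zessin, H. (1979). Integral and differential characterizations of the Gibbs process. \emph{Math. Nachr.} 88, 105--115.

Poinas, A., Delyon, B. and Lavancier, F. (2019). Mixing properties and central limit theorem for associated point processes. \emph{Bernoulli} 25, 1724--1754.

Privault, N. (2008). Stochastic analysis of Bernoulli processes. \emph{Probab. Surveys} 5, 435--483.

Rafler, M. (2017). General thinning characterizations of distributions and point processes. arXiv:1704.07573.

Soshnikov, A. (2000). Determinantal random point fields. \emph{Russian Math. Surveys} 55, 923--975.

van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. \emph{Comm. Math. Phys.} 152, 161--166.
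\par}

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{l:mean}}

Conditioning on $Y$ gives $\E\I_\nu(A)=\E\int_Ah\,\de(\mu-\nu)$, which proves sufficiency. Conversely, taking $h(u;\y)=\1\{\y\in E\}$ for all $E$ gives $\nu(A;Y)=\mu(A;Y)$ a.s. It remains to let $A$ run through a countable generating $\pi$-system of bounded sets which exhaust $S^n$. \qed

\subsection{Proofs of Theorem \ref{t:var} and Corollary \ref{c:order}}

\begin{proof}[Proof of Theorem \ref{t:var}]
For each of the finitely many $u\in X^n_{\neq}\cap A$, put
\[
a_u=h(u;Y\setminus u),\qquad e_u=\1\{u\subseteq Z\}-w_u\1\{u\subseteq Y\}.
\]
Then $T=\I(A)-J(A)=\sum_ue_ua_u$. Given $X$, the variable $a_u$ is independent of the marks of $u$, and both terms of $e_u$ have mean $p_u>0$. Hence
\begin{equation}\label{e:centred}
\E|T|\le2\,\E\sum_{u\in Z^n_{\neq}\cap A}|h(u;Y)|<\infty,\qquad\E[T\mid X]=0 .
\end{equation}
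In the same way, the assumption on $h^2$ gives $\E[a_u^2\mid X]<\infty$ a.s. This justifies the following expansion.

Fix $u,v$, and condition on $X$ and $Y^\circ=Y\setminus(u\cup v)$. Suppose first that $u\cap v=\emptyset$. Then $e_ue_v\neq0$ only if each of $u,v$ lies entirely in $Z$ or entirely in $Y$. These four cases give
\begin{align*}
\E[e_ue_va_ua_v\mid X,Y^\circ]=p_up_v\big\{&h(u;Y^\circ)h(v;Y^\circ)-h(u;Y^\circ\cup v)h(v;Y^\circ)\\
&-h(u;Y^\circ)h(v;Y^\circ\cup u)+h(u;Y^\circ\cup v)h(v;Y^\circ\cup u)\big\}.
\end{align*}
Suppose next that $u\cap v\ne\emptyset$. Then
\[
e_ue_v=\1\{u\cup v\subseteq Z\}+w_uw_v\1\{u\cup v\subseteq Y\},
\]
and the two terms have means $p_{u\cup v}$ and $p_{u\cup v}w_{u\cap v}$. On the first event $a_u=h(u;Y^\circ)$, and on the second $a_u=h(u;Y^\circ\cup(v\setminus u))$. The same holds with $u$ and $v$ exchanged. In both cases, therefore,
\[
\E[e_ue_va_ua_v\mid X,Y^\circ]=p_{u\cup v}\,\kappa(u,v;Y^\circ)
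=\E[\1\{u\cup v\subseteq Z\}\kappa(u,v;Y)\mid X,Y^\circ].
\]
Averaging over $Y^\circ$ and summing over $u,v$ gives $\E[T^2\mid X]=\E[V(A)\mid X]$. Thus $\E T^2=\E V(A)<\infty$.

Finally, $J(A)$ is a function of $Y$, so \eqref{e:I} yields
\begin{equation}\label{e:proj}
J(A)=-\E[T\mid Y],\qquad\I(A)=T-\E[T\mid Y].
\end{equation}
These variables are centred and orthogonal, so their variances add up to $\E T^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:order}]
In (a), the second sum in \eqref{e:V1} vanishes, and the first has the stated mean. In (b), $\kappa$ is bounded and vanishes unless $u\cup v\subseteq b(u_1,2r)$. Hence $|V(W^n)|$ is at most a constant times $\sum_{x\in X\cap W}X(b(x,2r))^{2n-1}$. By stationarity and the moment assumption, the mean of this sum is a finite multiple of $|W|$. For $n=1$, each term of the second sum in \eqref{e:V1} is at most $4\|h\|^2_\infty$ in absolute value. The expected number of non-zero terms is at most $p^2\rho^2\mathcal K(r)|W|$.
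\end{proof}

\subsection{Proof of Theorem \ref{t:tail}}

Relations \eqref{e:centred} and \eqref{e:proj} use only the standing integrability assumption. A centred function $g$ of independent variables with bounded differences $c_x$ satisfies $\E e^{\theta g}\le\exp(\theta^2\sum c_x^2/8)$ (McDiarmid, 1989). For countably many variables and integrable $g$, this follows by conditioning on the first $l$ of them and using martingale convergence and Fatou's lemma. Applying it to the marks, given $X$, we get
\[
\E\exp\{\pm2sT-s^2\Gamma/2\}\le1 .
\]
By the conditional Jensen inequality, also $\E\exp\{-2s\E[T\mid Y]-s^2\E[\Gamma\mid Y]/2\}\le1$. The first claim now follows from \eqref{e:proj} and the Cauchy--Schwarz inequality. The second follows from Markov's inequality with $s=\pm t/v$. \qed

\subsection{Proof of Lemma \ref{l:sharp}}

Given $Y(A)$, the locations of $Y$ are independent of $\Theta$. With $U_N=(Y(A)/q-N)/\sqrt N$, it follows that
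\[
N^{-1/2}\I(A)=\Theta-\E[\Theta\mid U_N]+O(N^{-1/2}).
\]
Given $\Theta$, the count $Y(A)$ is binomial, and the local limit theorem holds uniformly over the bounded range of $\Theta$. It shows that $(\Theta,U_N)\xrightarrow{d}(\Theta,\Theta+G)$. By Bayes' formula, it also shows that $\E[\Theta\mid U_N=t]-\E[\Theta\mid\Theta+G=t]\to0$, uniformly over attainable $t$ in compact sets. This proves the convergence. The limit is bounded, and it is non-degenerate unless $\Theta$ is constant, so it is not normal.

By boundedness, $\Var\I(A)/N\to\E\Var(\Theta\mid\Theta+G)$, while $\E V(A)/N\to p/q$. Let $\Theta$ be uniform on $[-a,a]$. Its posterior is $\mathcal N(\Theta+G,p/q)$ truncated to $[-a,a]$. As $a\to\infty$, we have $|\Theta+G|\le a-\sqrt a$ with probability tending to $1$. The posterior variance thus tends to $p/q$ in probability, and the supremum of the ratio is $1$.

Now let $p=1/2$ and $\Theta=\pm a$ with equal probabilities. We may take $\Gamma=4X(A)$ and $v=(4+o(1))N$. The limit variable is $\Theta-a\tanh(a(\Theta+G))$. It exceeds $2a-2$ on the event $\{\Theta=a,\ G\le-a-1\}$. The proposed bound with $t=(2a-2)\sqrt N$ would therefore give
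\[
\tfrac12\PP(G\le-a-1)\le Ce^{-c(a-1)^2}\quad\text{for all }a>1 .
\]
Since $G$ is standard normal, this forces $c\le1/2$. \qed

\subsection{Proof of Lemma \ref{l:lower}}

Until the last line, all expectations are conditional on $Y$. Put
\[
f=h(\cdot;Y)\1_A,\qquad M=Z(f)-\int f(u)\tilde\lambda(u;Z)\,\de u,\qquad m=\int f(u)^2\,\E\tilde\lambda(u;Z)\,\de u .
\]
The GNZ formula for \eqref{e:post} gives
\[
\E[M\varphi(Z)]=\E\int f(u)\tilde\lambda(u;Z)\{\varphi(Z\cup\{u\})-\varphi(Z)\}\,\de u .
\]
Taking $\varphi=1$, $Z(f)$ and $M$ in turn, we get $\E M=0$, $\Cov(M,Z(f))=m$ and
\[
\E M^2=m-\iint f(u)f(v)\gamma(u,v)\,\de u\,\de v,
\]
where $\gamma(u,v)=\E[\tilde\lambda(u;Z)\{\tilde\lambda(v;Z\cup\{u\})-\tilde\lambda(v;Z)\}]$. The function $\gamma$ is symmetric and vanishes for $v\notin b(u,R)$, and $|\gamma(u,v)|\le p\lambda^*\E\tilde\lambda(u;Z)$. Since $2|f(u)f(v)|\le f(u)^2+f(v)^2$, we obtain $\E M^2\le m(1+p\lambda^*|b(0,R)|)$. The Cauchy--Schwarz inequality now gives $\Var Z(f)\ge m/(1+p\lambda^*|b(0,R)|)$. Averaging over $Y$ completes the proof. \qed

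\subsection{Preparations for the limit theorems}

The independently marked process is ergodic under $\R^d$ and has at most countably many eigenvalues. It can fail to be ergodic under $L\ZZ^d$ only if a non-zero eigenvalue lies in $(2\pi/L)\ZZ^d$. We may therefore choose the unit of length so that it is ergodic under $L\ZZ^d$ for all integers $L\ge1$.

Given $L$, put $C_j=Lj+[0,L)^d$, $\mathcal J_m=\{j\in\ZZ^d:C_j\subseteq A_m\}$ and $N=|A_m|$. By the assumption on the windows, $N\to\infty$, $L^d\#\mathcal J_m/N\to1$, and $A_m\setminus\bigcup_{j\in\mathcal J_m}C_j$ meets $o(N)$ unit cubes. Also, $(\mathcal J_m)$ is a F\o lner sequence, so the $L^1$ ergodic theorem applies along it.

\begin{lemma}\label{l:lind}
Let $\zeta_j$, $j\in\ZZ^d$, be identically distributed and square integrable. Let $\mathcal G_m$ be $\sigma$-algebras with $\E[\zeta_j\mid\mathcal G_m]=0$ for $j\in\mathcal J_m$, and put $v_j=\E[\zeta_j^2\mid\mathcal G_m]$. If $N^{-1}\sum_{j\in\mathcal J_m}v_j\to\tau^2$ in probability, then
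\[
\prod_{j\in\mathcal J_m}\E[e^{is\zeta_j/\sqrt N}\mid\mathcal G_m]\to e^{-s^2\tau^2/2}\quad\text{in }L^1 .
\]
\end{lemma}

\begin{proof}
In $L^1$, the $j$th factor differs from $1-s^2v_j/(2N)$ by at most
\[
\E\min\{s^2\zeta_0^2/N,\ |s\zeta_0|^3/N^{3/2}\}=o(1/N).
\]
The $v_j$ are uniformly integrable, so $e^{-s^2v_j/(2N)}$ also differs from $1-s^2v_j/(2N)$ by $o(1/N)$ in $L^1$, uniformly in $j$. Now use $|\prod a_j-\prod b_j|\le\sum|a_j-b_j|$, which holds for $|a_j|,|b_j|\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{t:assoc}}

\emph{A covariance inequality.} Let $B,B'$ be disjoint finite unions of unit cubes. Let $|f|\le a\1_B$ and $|g|\le a\1_{B'}$, and let each of $\varphi,\psi$ be $\cos$, $\sin$ or the identity. We claim that
\begin{equation}\label{e:cov}
|\Cov(\varphi(Z(f)),\psi(Z(g))\mid Y)|\le a^2|\Cov(Z(B),Z(B')\mid Y)| ,
\end{equation}
and that the covariance on the right has a fixed sign. The argument is standard (Newman, 1980; Bulinski and Shabanovich, 1998).

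First condition on $Y\cap W$, for a cube $W\supseteq B\cup B'$. The functions $aZ(B)\pm\varphi(Z(f))$ and $aZ(B')\pm\psi(Z(g))$ are increasing and depend on $B$ and $B'$ respectively. Their four covariances thus have the sign given by the association. Adding the two with equal choices of $\pm$, and separately the two with opposite choices, proves the claim given $Y\cap W$. Martingale convergence as $W\uparrow\R^d$ proves it given $Y$.

It then holds a.s.\ simultaneously for all rational simple $f,g$ over a countable generating algebra. By approximation in $L^1(\mu(\cdot;Y))$ and dominated convergence, it holds a.s.\ for all $f,g$. Hence $f$ and $g$ may depend on $Y$.

\emph{Summability.} Put $\gamma_j=\E\Cov(Z(Q_0),Z(Q_j)\mid Y)$ and $[L]=\{0,\ldots,L-1\}^d$. Corollary \ref{c:order}(a) with test function $1$ gives
\[
0\le L^{-d}\sum_{i,j\in[L]}\gamma_{i-j}\le p\rho/q\quad\text{for all }L .
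\]
The $\gamma_j$ with $j\ne0$ have a common sign, so monotone convergence yields $\sum_j|\gamma_j|<\infty$. Consequently,
\[
\varepsilon_L=L^{-d}\sum_{i\in[L],\,j\notin[L]}|\gamma_{i-j}|\to0\quad\text{as }L\to\infty .
\]

\emph{Blocking.} We may assume that $|h|\le1$. If a set $B$ meets $l$ unit cubes, then \eqref{e:cov} gives $\E\I(B)^2\le l(\E Z(Q_0)^2+\sum_j|\gamma_j|)$. For fixed $L$, the sum $S_m=\sum_{j\in\mathcal J_m}\I(C_j)$ therefore satisfies $\E(\I(A_m)-S_m)^2=o(N)$.

Let $\tau_L^2=L^{-d}\E\I(C_0)^2$. Applying \eqref{e:cov} to the cross terms of $S_m^2$, we get
\[
\limsup_m|N^{-1}\Var\I(A_m)-\tau_L^2|\le\varepsilon_L .
\]
Hence $\sigma^2$ exists and $\tau_L^2\to\sigma^2$. Next, split off one block at a time, and apply \eqref{e:cov} with $a=|s|/\sqrt N$ to real and imaginary parts. This gives
\[
\E\Big|\E[e^{isS_m/\sqrt N}\mid Y]-\prod_{j\in\mathcal J_m}\E[e^{is\I(C_j)/\sqrt N}\mid Y]\Big|\le4s^2\varepsilon_L .
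\]
By the ergodic theorem and Lemma \ref{l:lind} with $\mathcal G_m=\sigma(Y)$, the product tends to $e^{-s^2\tau_L^2/2}$ in $L^1$. Let $m\to\infty$ and then $L\to\infty$. \qed

\subsection{Proof of Theorem \ref{t:gibbs}}

In the first two steps we consider one split $(Y,Z)$. Given $Y$, let $Z'$ be an independent copy of $Z$. Then $(Y,Z,Z')$ is stationary, and $Z\cap Z'=\emptyset$ a.s. Join two points of $U=Z\cup Z'$ if their distance is at most $R$. Let $K(x)$ be the cluster of $x\in U$, and put
\[
\chi=\E\sum_{x\in U\cap Q_0}\#K(x).
\]

\emph{Step 1: $\chi<\infty$.} Assume (a). By \eqref{e:post} and the GNZ formula, the $l$th order product densities of $Z$ and $Z'$ given $Y$ are at most $(p\lambda^*)^l$. Those of $U$ are thus at most $(2p\lambda^*)^l$. Counting self-avoiding paths gives
\[
\chi\le2p\lambda^*\sum_{l\ge0}(2p\lambda^*|b(0,R)|)^l<\infty .
\]

Assume (b). Tile $\R^d$ by half-open cubes of side $R$, and call two tiles adjacent if their closures meet. Each tile splits into $M=\lceil\sqrt dR/r_0\rceil^d$ cubes of diameter at most $r_0$, so it contains at most $M$ points of $X$. Conditioning on $X$, we see that $Z$ meets each of $l$ given tiles with probability at most $(pM)^l$. The same is true of $Z'$, which has the same law.

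If $U$ meets each of $l$ given tiles, then one of $Z,Z'$ meets at least half of them. Summing over the assignments of the tiles to $Z$ and $Z'$ bounds the probability of this by $2^l(pM)^{l/2}$. There are at most $3^{dl}$ self-avoiding paths of $l$ tiles from a given tile. A cluster therefore extends $l$ tiles away from a given tile with probability at most $(4\cdot9^dpM)^{l/2}$, which decays exponentially in $l$. Each tile holds at most $2M$ points of $U$, so $\chi<\infty$.

\emph{Step 2: exchanging clusters.} By Step 1, all clusters are finite. Let $\mathcal U$ be generated by $Y$ and the collection of unordered pairs $\{K\cap Z,K\cap Z'\}$, over all clusters $K$. Let $\epsilon_K=1$ if the lexicographically first point of $K$ is in $Z$, and $\epsilon_K=-1$ otherwise. We claim that, given $\mathcal U$, the $\epsilon_K$ are independent fair signs.

Fix a cube $W$, and condition on $Y$, $Z\setminus W$ and $Z'\setminus W$. The pair $(Z\cap W,Z'\cap W)$ has $\pi_W\otimes\pi_W$-density proportional to $\tilde\lambda(\z;Z\setminus W)\tilde\lambda(\z';Z'\setminus W)$. A cluster $K$ at distance more than $R$ from $W^c$ contributes the separate factor
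\[
\tilde\lambda(K\cap\z;\emptyset)\,\tilde\lambda(K\cap\z';\emptyset),
\]
which is symmetric in its two parts. Under $\pi_W\otimes\pi_W$, the labels of the points of $\z\cup\z'$ are independent and fair. Exchanging the two parts of $K$ therefore preserves the law. Every cluster is of this kind for large $W$. The law of the signs given $\mathcal U$ is thus invariant under each single flip, which proves the claim.

We deduce that, for every Borel set $O\subseteq\R^d$, the variable $\psi_O=\E[F(A)\mid Y,Z\cap O]-\E[F(A)\mid Y]$ satisfies
\begin{equation}\label{e:swap}
\E\psi_O^2\le\frac12\,\E\sum_{x\in U\cap A}h(x;Y)^2\,\#K(x)\,\1\{K(x)\cap O\ne\emptyset\}.
\end{equation}
Let primes denote quantities computed from $Z'$. Write $F(A)-F'(A)=\sum_K\eta_K$, where $\eta_K$ is the contribution of the cluster $K$. Each $\eta_K$ is $\epsilon_K$ times a $\mathcal U$-measurable number. Since $\E[\psi_O\mid Y]=0$, we have
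\[
\E\psi_O^2=\E[F(A)\psi_O]=\frac12\,\E\Big[(\psi_O-\psi_O')\sum_K\eta_K\Big],
\qquad\E(\psi_O-\psi_O')^2=2\,\E\psi_O^2 .
\]
If $K$ misses $O$, flipping $\epsilon_K$ leaves $\psi_O-\psi_O'$ unchanged, so $K$ can be dropped from the sum. The Cauchy--Schwarz inequality and the independence of the signs give $\E\psi_O^2\le\frac12\E\sum_{K\cap O\neq\emptyset}\eta_K^2$. Since $\eta_K^2\le\#K\sum_{x\in K\cap A}h(x;Y)^2$, this proves \eqref{e:swap}.

Assume again that $|h|\le1$. Define $\chi_t$ like $\chi$, but counting only clusters of diameter greater than $t$. Then $\chi_t\to0$ as $t\to\infty$. By \eqref{e:swap} and stationarity,
\begin{equation}\label{e:near}
\E\psi_O^2\le\chi\,|\{u\in A:\operatorname{dist}(u,O)\le t\}|+\chi_t|A| .
\end{equation}
Taking $O=A_m^c$ shows that $\E(\I_i(A_m)-\I_i^\partial(A_m))^2=o(N)$. It thus suffices to treat the $\I_i$.

\emph{Step 3: reduction to finite range.} Define a finite measure on configurations by
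\[
\alpha(E)=\E\sum_{x\in U\cap Q_0}\#K(x)\1\{Y-x\in E\}.
\]
Let $h_r(0;\cdot)$ be the conditional expectation of $h(0;\cdot)$ under $\alpha$, given the configuration in $b(0,r)$. Extend $h_r$ by translation. It has range $r$, is bounded by $1$, and $h_r(0;\cdot)\to h(0;\cdot)$ in $L^2(\alpha)$ as $r\to\infty$. Apply \eqref{e:swap} with $O=\R^d$ to $h-h_r$. It shows that the innovations for $h$ and $h_r$ differ in mean square by at most $|A|\,\|h(0;\cdot)-h_r(0;\cdot)\|^2_{L^2(\alpha)}$.

\emph{Step 4: conditionally independent blocks.} Let $h$ have range $r\ge R$, and let $L>2r$. Put
\[
C_j^\circ=\{u\in C_j:\operatorname{dist}(u,C_j^c)>r\},\qquad O_m=\R^d\setminus\bigcup_{j\in\mathcal J_m}C_j^\circ .
\]
Let $\breve X$ be $X$ with each point marked by its membership in $Z_1,\ldots,Z_k$. These marks are independent and identically distributed. Let $\mathcal G_m$ be generated by the restriction of $\breve X$ to $O_m$. Then
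\[
F_i(A_m)-\E[F_i(A_m)\mid Y_i,Z_i\cap O_m]=\sum_{j\in\mathcal J_m}\zeta_{ij},
\qquad
\zeta_{ij}=F_i(C_j^\circ)-\E[F_i(C_j^\circ)\mid Y_i,Z_i\cap O_m].
\]
By \eqref{e:post} and the finite ranges of $\lambda$ and $h$, the variable $\zeta_{ij}$ is a function of the restriction of $\breve X$ to $C_j$. Up to translation, this function is the same for all $j$ and $m$. Given $(Y_i,Z_i\cap O_m)$, the remaining marks in $O_m$ are independent of $Z_i\setminus O_m$. Hence $\E[\zeta_{ij}\mid\mathcal G_m]=0$.

Given $\mathcal G_m$, the restrictions of $\breve X$ to the sets $C_j^\circ$ are independent. The law of the $j$th depends only on the restriction to $C_j\setminus C_j^\circ$. For $\theta\in\R^k$, the square integrable variables $\zeta_j=\sum_i\theta_i\zeta_{ij}$ are therefore conditionally independent and centred, and their conditional variances form a stationary field. Apply the ergodic theorem, Lemma \ref{l:lind} and the Cram\'er--Wold device. They show that $N^{-1/2}\sum_j(\zeta_{1j},\ldots,\zeta_{kj})$ converges to a centred normal law, whose covariance matrix is the limit of the covariance matrices.

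By \eqref{e:near} with $O=O_m$,
\[
\limsup_mN^{-1}\E\Big(\I_i(A_m)-\sum_{j\in\mathcal J_m}\zeta_{ij}\Big)^2\le\frac{2d(r+t)}{L}\chi+\chi_t .
\]

\emph{Step 5: conclusion.} Return to a general $h$, and choose $r$, then $t$, then $L$ large. By Steps 3 and 4, for each $\delta>0$ the vector $N^{-1/2}(\I_i(A_m))_{i\le k}$ is eventually within $\delta$ in $L^2$ of an asymptotically normal sequence of the kind in Step 4. Its covariance matrices therefore converge to some $\Sigma$, and its characteristic functions converge to that of $\mathcal N_k(0,\Sigma)$. The lower bound on $\Sigma_{ii}$ follows from Lemma \ref{l:lower} and stationarity. \qed

\subsection{Proof of Lemma \ref{l:examples}}

In both cases the counts have all moments. Ergodicity follows from tail triviality in (a), and is shown by Soshnikov (2000) in (b). Fix a cube $W$. If $X\cap W$ has $\pi_W$-density $f$, then $Z\cap W$ given $Y\cap W=\y$ has density proportional to $p^{\#\z}f(\y\cup\z)$.

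(a) For a cube $\Lambda\supseteq W$, let $f_\Lambda(\x)$ be the density of $X\cap W$ given $X\setminus\Lambda$. Then
\[
f_\Lambda(\x)=\E[f_W(\x)\mid X\setminus\Lambda]\le e^{|W|}(\lambda^*)^{\#\x}.
\]
Let $\Lambda\uparrow\R^d$ along a sequence. Backward martingale convergence, tail triviality and Fubini's theorem show that a.s.\ $f_\Lambda\to f$ $\pi_W$-almost everywhere. By dominated convergence, for almost every $\y$ the laws with densities proportional to $p^{\#\z}f_\Lambda(\y\cup\z)$ converge in total variation to the conditional law above.

Each of these laws is the restriction to $W$ of the finite process on $\Lambda$ with conditional intensity
\[
(p\1_W(u)+\1_{\Lambda\setminus W}(u))\,\lambda(u;\z\cup\y\cup(X\setminus\Lambda)),
\]
which is positive and increasing in $\z$. A finite point process with such a conditional intensity is positively associated (Georgii and K\"uneth, 1997). Positive association is preserved by restriction and by limits in total variation.

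(b) The kernel defines a compact operator $C_W$ on $L^2(W)$, with norm at most $1$. If the norm were $1$, some non-zero function supported in $W$ would have its Fourier transform supported in $\{\widehat C=1\}$. That set has finite measure and the transform is analytic, so this is impossible. By Macchi (1975), $f(\x)$ is then proportional to $\det[H](\x)$, where $H$ is the continuous positive semi-definite kernel of $C_W(1-C_W)^{-1}$.

For almost every realisation $\y$ of $Y\cap W$ we have $\det[H](\y)>0$. By the Schur complement formula, the conditional density is proportional to $\det[pH^{\y}](\z)$, where
\[
H^{\y}(u,v)=H(u,v)-H(u,\y)H(\y,\y)^{-1}H(\y,v)
\]
is continuous and positive semi-definite. The conditional law is thus determinantal with kernel $pH^{\y}(1+pH^{\y})^{-1}$; compare Claeys and Glesner (2021, Theorem 1.4). This kernel is a trace class positive contraction, and determinantal processes with such kernels are negatively associated (Lyons, 2014). \qed

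\end{document}
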